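\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[3]{\refstepcounter{algo}\label{#1}\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}{\bf Algorithm \thealgo: #2}#3\end{minipage}}\end{center}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\name}{\textsf{bSec}}
\newcommand{\badag}{\textsf{bAdag}}
\DeclareMathOperator*{\average}{average}
\DeclareMathOperator{\sign}{sign}

\title{bSec: an optimal tuning-free block coordinate gradient method\\ that uses no function values}
\author{Claude}
\date{Autonomous unpublished manuscript}

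\begin{document}
\maketitle

\begin{abstract}
We determine how many block gradients are needed to find an $\eps$-stationary point of a nonconvex function when neither function values nor Lipschitz constants are available. Let $d$ be the number of blocks, $S$ the sum of the block Lipschitz constants, $\Gamma$ the initial gap and $K=S\Gamma/\eps^2$. Suppose that the length $\sqrt{\Gamma/S}$ is only known to lie in $[e^{-J},e^J]$. The optimal number of block gradients is then $\Theta(K+(d+J)\sqrt K)$. The leading term is that of importance sampling with known constants: it has no logarithmic factor and no further dependence on $d$ or on the dimension. The upper bound comes from a new method, \name, which combines secant estimates with random step lengths. Randomness is necessary. Deterministic methods need $\Omega((d+J)K)$ block gradients, and their complexity for a single block is $\Theta(JK)$.
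\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^N} f(x),
\end{equation}
where $f$ is smooth, bounded below and not assumed convex, and the variables are split into $d$ blocks. A Block Coordinate Gradient (BCG) method evaluates the gradient in one block and then moves that block. We refer to one such evaluation as a \emph{call}.

Let $L_\ell$ be the Lipschitz constant of the gradient within block $\ell$, and put $S=\sum_\ell L_\ell$ and $\Gamma=f(x_0)-\inf f$. If the constants are known, one draws block $\ell$ with probability $L_\ell/S$ and uses the step size $1/L_\ell$~\cite{Nes12}. Each call lowers $f$ by at least $\|\nabla f\|^2/(2S)$ in expectation, so
\begin{equation}\label{eq:tuned}
\E\Big[\average_{0\le j<k}\|\nabla f(x_j)\|\Big]\le\sqrt{\frac{2S\Gamma}{k}} .
\end{equation}
The accuracy $\eps$ thus costs $\calO(K)$ calls, where $K=S\Gamma/\eps^2$.

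Unknown constants are usually found by a line search on $f$. Objective Function Free Optimization (OFFO) methods never evaluate $f$~\cite{GJT24}. Seraghiti~\cite{Ser26} brought this approach to BCG with \badag, a block version of AdaGrad. With uniform sampling, his bound for the left-hand side of~\eqref{eq:tuned} has order $d(\Gamma+N\bar L)/\sqrt k$, up to logarithms and terms in the initial weight, where $\bar L=\max_\ell L_\ell$. He points out three differences from tuned methods. The factor $d$ is present because importance sampling requires the constants. The dimension $N$ enters. Finally, the constant is larger because decrease is never tested.

This raises the question of which losses are forced by the lack of information. We answer it up to absolute constants.

\paragraph*{Outline and Contributions}
Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:algo} describes \name, Section~\ref{sec:conv} analyzes it, and Section~\ref{sec:noise} allows relative errors in the gradient. Section~\ref{sec:lower} contains the lower bounds and the main result, Theorem~\ref{thm:main}. Let $J\ge1$ be a bound on $|\log\sqrt{\Gamma/S}|$; it measures how little is known about the length scale of the problem. We prove the following.
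\begin{enumerate}
\item Without function values or constants, \name\ attains the bound~\eqref{eq:tuned} up to a factor $1+o(1)$, using $(1+o(1))k$ calls (Corollary~\ref{cor:sharp}).
\item The minimax complexity of OFFO methods is
\[
\Theta\big(K+(d+J)\sqrt K\big).
\]
A restarted form of \name\ attains it given only $\eps$ and $J$. Given only $\eps$, it needs $\calO(K+d\sqrt K+J^2)$ calls. The lower bound holds for all randomized methods, with arbitrary query points.
\item Deterministic OFFO methods need $\Omega((d+J)K)$ calls, and their complexity for $d=1$ is $\Theta(JK)$. Even with full gradients, none of them has a bound $CS\Gamma/\eps^2+o(\eps^{-2})$ with $C$ independent of $S$ and $\Gamma$.
\end{enumerate}

\paragraph*{Notation}
We write $g=\nabla f$ and $g_k=g(x_k)$. The vector $g^{(\ell)}(x)$ agrees with $g(x)$ on block $\ell$ and vanishes elsewhere. Norms are Euclidean, and $|A|$ is the Lebesgue measure of $A\subset\R$. The letters $c,C$ and the symbols $\calO,\Omega,\Theta$ involve only absolute constants.

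\section{Related works}\label{sec:rel}

Sampling blocks according to their constants is due to Nesterov~\cite{Nes12}. For convex functions he also showed how to learn the constants from partial derivatives alone. Convexity matters there, because it lets the slope at the end of a step certify decrease. Patrascu and Necoara~\cite{PN15} treated nonconvex functions with known constants.

For nonconvex functions, AdaGrad-type methods reach the order $\eps^{-2}$ without tuning~\cite{WWB20,GJT24,Ser26}. Their bounds contain the square of a sum of the gap and the Lipschitz constant, where tuned methods have the product. Searching a grid of step sizes restores the product, at the price of logarithmic factors in the range searched~\cite{AK24,KJ24}. Such a grid has exponential size if each block has its own constant. For stochastic convex problems, Carmon and Hinder~\cite{CH24} proved that adaptivity has an unavoidable multiplicative price. Some dependence on the unknown scale remains even with exact function values and convexity~\cite{YY26}. Table~\ref{tab} collects the bounds closest to ours.

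\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
 & Constants known & Number of calls\\
\hline
Uniform sampling~\cite{PN15} & yes & $\calO(d\bar L\Gamma/\eps^2)$\\
Importance sampling, \eqref{eq:tuned} & yes & $\calO(K)$\\
\badag, uniform sampling~\cite{Ser26} & no & $\widetilde{\calO}(d^2(\Gamma+N\bar L)^2/\eps^2)$\\
This paper, randomized methods & no & $\Theta(K+(d+J)\sqrt K)$\\
This paper, deterministic methods & no & $\Omega((d+J)K)$, tight for $d=1$\\
\hline
\end{tabular}
\caption{Calls needed for gradient norm $\eps$ without function values, where $K=S\Gamma/\eps^2$. The symbol $\widetilde{\calO}$ hides logarithms and the initial weight.}\label{tab}
\end{table}

Several of our tools come from other settings. Secant estimates of the Lipschitz constant drive the method of~\cite{MM20}, and a running maximum of local estimates, computed from function values, is used in~\cite{LLX24}. A gradient at a random point of a step gives an unbiased estimate of the change in $f$. This was used for nonsmooth problems in~\cite{ZLJSJ20}, and with exponentially distributed steps by Zhang and Cutkosky~\cite{ZC24}. What we add is a potential that charges every unobserved increase of $f$ to the growth of the secant estimates.

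For lower bounds, Carmon et al.~\cite{CDHS20} proved $\Omega(K)$ in high dimension. We adapt their chain function and their soft projection. In one dimension and with known constants, Chewi, Bubeck and Salim~\cite{CBS23} showed that gradient-only methods need order $K$ calls if deterministic and order $\sqrt K$ if randomized. Section~\ref{sec:scale} is a multiscale form of their idea of hiding bumps between queries. Proposition~\ref{prop:detblocks} follows an argument of Woodworth and Srebro~\cite{WS16} for finite sums. Proposition~\ref{prop:randblocks} needs a further ingredient, which we build from Kahane's singular Zygmund measure~\cite{Kah69}.

\section{The \name\ framework}\label{sec:algo}

The method stores one number $M_\ell$ per block, the largest secant slope observed in that block. This number sets both the sampling probability and the step size. We read $\|v\|/0$ as $+\infty$.

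\algo{alg:main}{\name}{
\begin{description}
\item[Step 0: Initialization.] The data are $x_0$, a length $h>0$, a threshold $\tau>0$ and $\gamma\in(0,1)$. Set $M_1=\dots=M_d=0$ and $k=0$.
\item[Step 1: Block.] Let $W=\sum_\ell M_\ell$. Draw $\ell$ with probability
$p_\ell=(1-\gamma)M_\ell/W+\gamma/d$, or $p_\ell=1/d$ if $W=0$. Set $y=x_k$ and compute $v=g^{(\ell)}(y)$.
\item[Step 2: Threshold.] If $\|v\|\le\tau$, go to Step 5.
\item[Step 3: Random step.] Draw a standard exponential variable $X$ and set
\[
t=\min\{\|v\|/M_\ell,\ h,\ hX\},\qquad y^+=y-t\,v/\|v\|.
\]
If $t=\|v\|/M_\ell$, set $y=y^+$ and go to Step 5.
\item[Step 4: Secant.] Compute $v^+=g^{(\ell)}(y^+)$ and replace $M_\ell$ by $\max\{M_\ell,\|v^+-v\|/t\}$. Set $y=y^+$, $v=v^+$ and go to Step 2.
\item[Step 5: New iterate.] Set $x_{k+1}=y$, replace $k$ by $k+1$ and go to Step 1.
\end{description}}

One execution of Step 3, together with Step 4 if it follows, is a \emph{move}. The move is \emph{complete} if $t=\|v\|/M_\ell$. When $\|v\|/M_\ell$ is much smaller than $h$, most iterations consist of one call and one ordinary BCG step. Occasionally the step is cut at a random point, and the curvature is measured there.

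\section{Convergence}\label{sec:conv}

We use the following assumptions. The full gradient need not be Lipschitz continuous.
\begin{description}
\item[AS.1:] $f$ is of class $C^1$.
\item[AS.2:] $f(x_0)-\inf f\le\Gamma$, where $0<\Gamma<\infty$.
\item[AS.3:] $\|g^{(\ell)}(x+s)-g^{(\ell)}(x)\|\le L_\ell\|s\|$ for all $\ell$, all $x$ and all $s$ supported on block $\ell$. Moreover $\sum_\ell L_\ell\le S$, where $S>0$.
\end{description}
By AS.3 we always have $M_\ell\le L_\ell$, so $W=\sum_\ell M_\ell\le S$. The potential
\[
V=f(y)-\inf f+h^2(S-W)
\]
is therefore nonnegative. Its initial value is at most $\Gamma_h=\Gamma+h^2S$.

For a move that starts with $G=\|v\|$ and $M=M_\ell$, define the \emph{gain} $\delta=Gt-Mt^2/2$. Since $Mt\le G$, we have $\delta\ge Gt/2$. The gain is the decrease that would be guaranteed if $M$ were a valid constant. The descent lemma says that $V$ achieves it on average, however wrong $M$ is.

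\begin{lemma}\label{lem:descent}
Suppose that AS.1--AS.3 hold. Conditionally on the past, each move satisfies $\E[V^++\delta]\le V$. Over the whole infinite run, the expected sum of the gains is at most $\Gamma_h$, and the expected number of calls in Step 4 is at most $4\Gamma_h/(h\tau)$.
\end{lemma}

\begin{proof}
Let $u=-v/G$, $\varphi(s)=f(y+su)$, $r=\min\{G/M,h\}$ and $\sigma(s)=\|g^{(\ell)}(y+su)-v\|/s$. Then $\varphi'(s)+G\le s\sigma(s)$. For $0\le s<r$, the probability that $t>s$ is $e^{-s/h}$. Hence
\begin{equation}\label{eq:key}
\E[\varphi(t)-\varphi(0)+\delta]=\int_0^r(\varphi'(s)+G-Ms)\,e^{-s/h}\,ds
\le h^2\int_0^r(\sigma(s)-M)_+\,\frac{e^{-s/h}}{h}\,ds .
\end{equation}
On $(0,r)$ the variable $t$ has density $e^{-s/h}/h$. If $t=s<r$, Step 4 is executed and raises $W$ by $(\sigma(s)-M)_+$. As $W$ never decreases, the right-hand side of~\eqref{eq:key} is at most $h^2\E[W^+-W]$. This is the first claim. Summing over the moves and using $V\ge0$ gives the second.

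Next, $\E[t]=h(1-e^{-r/h})$. If $G/M\le h$, Step 4 is executed with probability $\E[t]/h$. Otherwise it is always executed, and $\E[t]\ge h/2$. In both cases the probability is at most $2\E[t]/h\le4\E[\delta]/(h\tau)$, because $G>\tau$. Summing gives the third claim.
\end{proof}

In particular, every iteration ends almost surely. We now bound the gain of an iteration from below.

\begin{lemma}\label{lem:visit}
Suppose that iteration $k$ selects block $\ell$. Let $D_k$ be the sum of its gains and $M^+$ the value of $M_\ell$ at its end. Then $\|g_k^{(\ell)}\|^2-\tau^2\le2M^+D_k$.
\end{lemma}

\begin{proof}
Consider an incomplete move that changes $\|v\|$ from $G$ to $G'$. Step 4 ensures $G'\ge G-M^+t$. If $M^+t\le G$, then
\[
G^2-G'^2\le2M^+(Gt-M^+t^2/2)\le2M^+\delta .
\]
If $M^+t>G$, then $G^2\le M^+Gt\le2M^+\delta$, so the same bound holds. A complete move has $G^2=2M^+\delta$. The iteration ends with a complete move or with $\|v\|\le\tau$. Adding these inequalities proves the claim.
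\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that AS.1--AS.3 hold and that \name\ is applied to~\eqref{eq:problem}. For every $k\ge1$,
\begin{equation}\label{eq:rate}
\E\Big[\average_{0\le j<k}\|g_j\|\Big]\le\tau\sqrt d+\sqrt{2S\Gamma_h\left(\frac1{(1-\gamma)k}+\frac{d^2}{\gamma^2k^2}\right)} .
\end{equation}
The first $k$ iterations use at most $k+4\Gamma_h/(h\tau)$ calls in expectation.
\end{theorem}

\begin{proof}
Consider iteration $j$, with $M_\ell$, $p_\ell$ and $W_j=W$ taken at its start. Define $a=a^j\in\R^d$ by $a_\ell=(\|g_j^{(\ell)}\|^2-\tau^2)_+^{1/2}$. Then $\|g_j\|\le\|a\|+\tau\sqrt d$. Fix $\beta>0$ and put
\[
z_\ell=\frac{\beta a_\ell}{p_\ell\|a\|}\le\frac{\beta d}{\gamma},
\]
with $z=0$ if $a=0$. If block $\ell$ is selected, Lemma~\ref{lem:visit} and the arithmetic-geometric mean inequality give
\[
a_\ell z_\ell\le D_j+\frac{M^+z_\ell^2}2\le D_j+\frac{M_\ell z_\ell^2}{2}+\frac{\beta^2d^2}{2\gamma^2}(W_{j+1}-W_j).
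\]
Take the expectation $\E_j$ given the past. Since $M_\ell/p_\ell\le S/(1-\gamma)$, we obtain
\[
\beta\|a^j\|\le\E_j[D_j]+\frac{\beta^2S}{2(1-\gamma)}+\frac{\beta^2d^2}{2\gamma^2}\E_j[W_{j+1}-W_j].
\]
Sum over $j<k$, and use Lemma~\ref{lem:descent} and $W_k\le S$:
\[
\sum_{j<k}\E\|a^j\|\le\frac{\Gamma_h}\beta+\frac{\beta S}2\left(\frac k{1-\gamma}+\frac{d^2}{\gamma^2}\right).
\]
Minimizing over $\beta$ gives~\eqref{eq:rate}. The number of calls follows from Lemma~\ref{lem:descent}.
\end{proof}

Substituting parameters that depend only on $k$ yields the tuned bound~\eqref{eq:tuned}.

\begin{corollary}\label{cor:sharp}
Run $k\ge2$ iterations with $h=k^{-1/8}$, $\tau=k^{-3/4}$ and $\gamma=k^{-1/4}$. As $k\to\infty$, the expected number of calls is $(1+o(1))k$, and
\[
\E\Big[\average_{0\le j<k}\|g_j\|\Big]\le(1+o(1))\sqrt{\frac{2S\Gamma}k}.
\]
The $o(1)$ terms depend only on $S$, $\Gamma$ and $d$.
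\end{corollary}

\subsection{Finding the length scale}

At a fixed accuracy, $h$ should not exceed $h_*=\sqrt{\Gamma/S}$, but it may be polynomially smaller. A crude estimate of $h_*$ is therefore enough. We obtain one by sampling a single ray.

\algo{alg:restart}{restarted \name}{
\begin{description}
\item[Step 0: Initialization.] The data are $x_0$, $\eps$ and, optionally, $J$. Compute $g_0$ and stop if $\|g_0\|\le\eps$. Set $B=2d$.
\item[Step 1: Ray.] Draw $\ell$ with probability $\|g_0^{(\ell)}\|^2/\|g_0\|^2$. Put $G=\|g_0^{(\ell)}\|$ and $\varphi(t)=f(x_0-tg_0^{(\ell)}/G)$.
\item[Step 2: Scale.] Let $\Lambda=J+\log B$, or $\Lambda=\sqrt B+\log B$ if $J$ is not supplied. Compute $\varphi'(t)$ at $B$ independent points with $\log t$ uniform on $[-\Lambda,\Lambda]$. Let $\hat t$ be the smallest of them with $\varphi'(t)\ge-G/2$, or $\hat t=1$ if there is none.
\item[Step 3: Runs.] For $i=-3,\dots,3$, draw $j$ uniformly in $\{0,\dots,B-1\}$ and run $j$ iterations of \name\ from $x_0$, with $h=\hat tB^{i/4}$, $\tau=\eps/(32\sqrt d)$ and $\gamma=1/2$. Abandon the run if it needs more than $2B$ calls. Otherwise compute $g(x_j)$, and stop if $\|g(x_j)\|\le\eps$.
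\item[Step 4: New budget.] Double $B$ and go to Step 1.
\end{description}}

\begin{theorem}\label{thm:restart}
Suppose that AS.1--AS.3 hold, $K=S\Gamma/\eps^2\ge1$ and $J\ge\max\{1,|\log h_*|\}$. Algorithm~\ref{alg:restart} stops almost surely at a point with $\|g\|\le\eps$. Its expected number of calls is $\calO(K+(d+J)\sqrt K)$ if $J$ is supplied, and $\calO(K+d\sqrt K+J^2)$ otherwise.
\end{theorem}

\begin{proof}
A round with budget $B$ uses at most $22B$ calls. Let $B$ be at least $C$ times the claimed bound, with $C$ large. We show that the round fails to stop with probability at most $5/16$. This suffices, because $\sum_i2^i(5/16)^i$ converges. We will use
\begin{equation}\label{eq:dK}
\eps/S=h_*/\sqrt K,\qquad\Gamma/\eps=h_*\sqrt K,\qquad\sqrt{dK}=(d\sqrt K)^{1/2}K^{1/4}\le(B/C)^{3/4}.
\end{equation}

\textbf{The ray.} We have $\E[L_\ell/G^2]\le S/\eps^2$. Also, $G^2<\eps^2/(16d)$ has probability at most $1/16$. So, except with probability $2/16$,
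\[
L_\ell/G^2\le16S/\eps^2\qquad\text{and}\qquad G\ge\eps/(4\sqrt d).
\]

\textbf{The scale.} Put $q=\varphi'+G/2$, $R=4\Gamma/G$ and $A=\{t\in[0,R]:q(t)\ge0\}$. The function $q$ is $L_\ell$-Lipschitz and $q(0)=-G/2$, so $q\le L_\ell|A|$ on $A$. By AS.2,
\[
\Gamma\le\int_0^Rq\le L_\ell|A|^2,\qquad\text{whence}\qquad\frac{|A|}R\ge\frac G{4\sqrt{L_\ell\Gamma}}\ge\frac1{16\sqrt K}.
\]
Every $t>0$ with $q(t)\ge0$ satisfies $t\ge G/(2S)\ge h_*/(8\sqrt{dK})$. Moreover $R\le16h_*\sqrt{dK}$. By~\eqref{eq:dK}, these two bounds lie in
\[
I=[h_*B^{-3/4},h_*B^{3/4}]\subset[e^{-\Lambda},e^\Lambda].
\]
Each sample therefore falls in $A$ with probability at least $|A|/(2\Lambda R)\ge1/(32\Lambda\sqrt K)$. Since $\log B\le\sqrt B$, both choices of $\Lambda$ give $\Lambda\sqrt K\le2B/\sqrt C$. So all samples miss $A$ with probability at most $1/16$. If one of them hits $A$, then $\hat t\in I$, and one of the seven runs has $h_*B^{-1/4}\le h\le h_*$.

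\textbf{The run.} For this $h$ we have $\Gamma_h\le2\Gamma$. Consider the run without any limit on its calls. By Lemma~\ref{lem:descent} and~\eqref{eq:dK}, its expected number of secant calls is at most $256\sqrt{dK}B^{1/4}\le B/16$. It is thus abandoned with probability at most $1/16$. By Theorem~\ref{thm:rate},
\[
\E\|g(x_j)\|\le\frac\eps{32}+2\eps\sqrt{\frac{2K}B+\frac{4d^2K}{B^2}}\le\frac\eps{16}.
\]
Hence $\|g(x_j)\|>\eps$ has probability at most $1/16$. The failure probabilities add up to $5/16$.
\end{proof}

\subsection{Comparison with previous works}

Our assumptions are those used for the random rule in~\cite{Ser26}. Corollary~\ref{cor:sharp} replaces the factor $d(\Gamma+N\bar L)$ of that paper by $\sqrt{2S\Gamma}$. Since we may take $S\le d\bar L$, it is also at least as good, asymptotically, as the Euclidean bound that follows from~\cite{PN15} with known constants.

For a single block and exact gradients, a grid search as in~\cite{AK24,KJ24} multiplies $K$ by the number of scales. Theorem~\ref{thm:restart} gives $\calO(K+J^2)$ and needs no range. Proposition~\ref{prop:detscale} will show that the loss of the grid search is shared by every deterministic method.

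\section{Extension to inexact gradients}\label{sec:noise}

Tolerance to noise is a main reason for using OFFO methods. We therefore record that Theorem~\ref{thm:rate} survives a constant relative error.
\begin{description}
\item[AS.4:] a call at $(y,\ell)$ returns a vector $v$, supported on block $\ell$, with $\|v-g^{(\ell)}(y)\|\le\|v\|/10$. The error may depend on the query and on the past, but not on later random draws.
\end{description}
We make two changes to Algorithm~\ref{alg:main}. In Step 3, replace $\|v\|/M_\ell$ by $\|v\|/(2M_\ell)$ in both places. In Step 4, replace $M_\ell$ by the maximum of $M_\ell$ and the quotients
\[
\frac{\|v^+-v'\|-(\|v^+\|+\|v'\|)/10}{\|y^+-y'\|},
\]
where $(y',v')$ is either $(y,v)$ or the pair from Step 1. A quotient with $y'=y^+$ is omitted. The quotients do not exceed $L_\ell$, so again $W\le S$.

\begin{theorem}
Suppose that AS.1--AS.4 hold, and let $\Gamma'=\Gamma+2h^2S$. The first $k$ iterations of the modified method use at most $k+6\Gamma'/(h\tau)$ calls in expectation, and
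\[
\E\Big[\average_{0\le j<k}\|g_j\|\Big]\le3\tau\sqrt d+6\sqrt{S\Gamma'\left(\frac1{(1-\gamma)k}+\frac{d^2}{\gamma^2k^2}\right)} .
\]
\end{theorem}

\begin{proof}
Let an incomplete move of length $s$ produce the estimate $M'$. Then $\|v^+-v\|\le(10M's+2G)/9$. Whatever admissible $v^+$ is returned, it follows that
\[
\varphi'(s)\le-G+\|v^+-v\|+\tfrac1{10}\|v^+\|\le-\tfrac{59}{90}G+\tfrac{11}9M's .
\]
Since $Mt\le G/2$, we have $\frac{59}{90}Gt-\frac{11}{18}Mt^2\ge Gt/3$. Redefine the gain as $\delta=Gt/3$. The computation~\eqref{eq:key} now gives $\E[\varphi(t)-\varphi(0)+\delta]\le2h^2\E[W^+-W]$. As in Lemma~\ref{lem:descent}, the gains have expected sum at most $\Gamma'$, and Step 4 makes at most $6\Gamma'/(h\tau)$ calls in expectation.

Suppose that the first answer of iteration $j$ has norm $G_0\ge2\tau$. We claim that $G_0^2\le24M^+D_j$. If all answers in the iteration have norm above $G_0/2$, it ends with a complete move, whose gain is at least $G_0^2/(24M^+)$. Otherwise, let $P$ be the distance travelled up to the first answer of norm at most $G_0/2$. The quotient with the pair from Step 1 gives $M^+P\ge7G_0/20$, while $D_j\ge G_0P/6$. This proves the claim.

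Put $a_\ell=\frac{10}{11}\|g_j^{(\ell)}\|$ if this number is at least $2\tau$, and $a_\ell=0$ otherwise. Then $a_\ell^2\le2M^+(12D_j)$ for the selected block, and $\|g_j\|\le\frac{11}{10}(\|a\|+2\tau\sqrt d)$. The proof of Theorem~\ref{thm:rate} applies with $12D_j$ and $12\Gamma'$ in place of $D_j$ and $\Gamma_h$.
\end{proof}

\section{Lower bounds and optimality}\label{sec:lower}

We return to exact gradients. Fix $\eps>0$. Let $\mathcal F(d,K,J)$ be the class of problems with $d$ blocks, of any sizes, that satisfy AS.1--AS.3 for some $S$ and $\Gamma$ with
\[
S\Gamma=K\eps^2\qquad\text{and}\qquad e^{-J}\le\sqrt{\Gamma/S}\le e^J .
\]
An \emph{OFFO method} is any rule that chooses pairs $(x,\ell)$ adaptively and receives $g^{(\ell)}(x)$. It may know $\eps$, $K$, $J$ and the partition. Its \emph{cost} is the index of its first call at a point with $\|g(x)\|\le\eps$; an output counts as a call. Let $T_{\rm rand}(d,K,J)$ be the infimum, over randomized methods, of the worst expected cost on $\mathcal F(d,K,J)$. Define $T_{\rm det}$ in the same way for deterministic methods.

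\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ such that, for all $d\ge1$, $J\ge1$ and $K\ge K_0$,
\[
T_{\rm rand}(d,K,J)=\Theta\big(K+(d+J)\sqrt K\big),\qquad T_{\rm det}(d,K,J)=\Omega\big((d+J)K\big).
\]
Moreover $T_{\rm det}(1,K,J)=\Theta(JK)$.
\end{theorem}

We treat the terms in $J$ and in $d$ separately. Throughout, $x_0=0$.

\subsection{The unknown scale}\label{sec:scale}

Here $f(x)=\varphi(x_1)$ depends on a single coordinate. Its slope is $-2\eps$ at every query, and it climbs between the queries.

\begin{lemma}\label{lem:bumps}
Let $L,\Gamma>0$, $R=\Gamma/(4\eps)$ and $I_q=(4^qR,2\cdot4^qR)$ for $q\ge0$. In each $I_q$ choose finitely many disjoint open intervals whose lengths $w$ satisfy $L\sum w^2\ge16\cdot4^q\Gamma$. Let $A$ be the union of all these intervals. Then some $\varphi$ with $L$-Lipschitz derivative satisfies $\varphi(0)-\inf\varphi\le\Gamma$ and $\varphi'=-2\eps$ outside $A$.
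\end{lemma}

\begin{proof}
Take $\varphi(0)=0$ and $\varphi'(t)=-2\eps+L\,{\rm dist}(t,\R\setminus A)$. For $t\le2R$ we have $\varphi(t)\ge-\Gamma$. An interval of length $w$ adds $Lw^2/4$ to the integral of $\varphi'$. So for $2\cdot4^qR\le t\le2\cdot4^{q+1}R$ we have $\varphi(t)\ge-2\eps t+4^{q+1}\Gamma\ge0$.
\end{proof}

\begin{proposition}\label{prop:detscale}
Let $K=L\Gamma/\eps^2\ge512$ and $m\in\{1,2,\dots\}$. For every deterministic method there are $j\in\{0,\dots,m-1\}$ and a function with constants $(4^{-j}L,4^j\Gamma)$ on which the cost exceeds $mK/700$.
\end{proposition}

\begin{proof}
Run the method for $n=\lfloor mK/700\rfloor$ calls on the linear function $-2\eps x_1$. Let $n_q$ count the calls with $x_1\in I_q$. Then
\[
\sum_{j=0}^{m-1}\sum_{q\ge0}4^{-q}n_{j+q}\le\frac{4n}3<\frac{mK}{512}.
\]
So for some $j$ we have $n_{j+q}\le4^qK/512$ for all $q\ge0$, and hence $n_{j+q}+1\le4^qK/256$. Remove the queried points from $I_{j+q}$. By the Cauchy--Schwarz inequality, the remaining intervals satisfy
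\[
4^{-j}L\sum w^2\ge\frac{4^{-j}L\,(4^{j+q}R)^2}{n_{j+q}+1}\ge16\cdot4^q\cdot4^j\Gamma ,
\]
where we used $LR^2=K\Gamma/16$. Lemma~\ref{lem:bumps}, with the constants $(4^{-j}L,4^j\Gamma)$, gives a function that produces the same $n$ answers.
\end{proof}

Fix a large $m$ and let $\eps\to0$. The proposition then rules out any deterministic bound $CS\Gamma/\eps^2+o(\eps^{-2})$, even if the second term depends arbitrarily on $S$ and $\Gamma$.

\begin{proposition}\label{prop:randscale}
If $K\ge256$, then $T_{\rm rand}(d,K,J)\ge J\sqrt K/64$.
\end{proposition}

\begin{proof}
Draw $U$ uniformly on $[-J,J]$, and put $L=\eps\sqrt Ke^{-U}$ and $\Gamma=\eps\sqrt Ke^U$. Then $R=\sqrt Ke^U/4$. Apply Lemma~\ref{lem:bumps} with the single interval $(4^qR,\,4^qR+4\cdot2^qe^U)\subset I_q$ for each $q$. We have $A=e^UA_0$ for a fixed set $A_0$ with
\[
\int_{A_0}\frac{dt}t\le\sum_{q\ge0}\frac{16\cdot2^{-q}}{\sqrt K}=\frac{32}{\sqrt K}.
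\]
A given point thus belongs to $A$ with probability at most $16/(J\sqrt K)$.

The queries that the method makes on $-2\eps x_1$ are independent of $U$. With probability at least $1/2$, the first $\lfloor J\sqrt K/32\rfloor$ of them avoid $A$. The method then makes the same queries on $f$, and each has gradient norm $2\eps$.
\end{proof}

\subsection{The number of blocks}

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $z\in\R^m$, with the convention $z_0=1$, define the chain
\begin{equation}\label{eq:chain}
F(z)=-\sum_{j=1}^m\Big[2\sign(z_{j-1})\Psi(|z_{j-1}|)+\Pi_j\big(\Psi(|z_{j-1}|),\arctan z_j\big)\Big].
\end{equation}
Each $\Pi_j$ is an \emph{approximate product}. By this we mean a $C^1$ function $\Pi(\xi,\zeta)$ such that
\begin{itemize}
\item $\Pi(\xi,0)=\Pi(0,\zeta)=0$, $\ |\partial_\xi\Pi-\zeta|\le1/4$ and $|\partial_\zeta\Pi-\xi|\le1/4$;
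\item $\partial_\xi\Pi$ is $40$-Lipschitz in $\xi$, and $\partial_\zeta\Pi$ is $40$-Lipschitz in $\zeta$.
\end{itemize}
The exact product $\xi\zeta$ is an example. We have $|F|\le4m$ and
\begin{equation}\label{eq:partial}
\partial_jF=-\frac{\partial_\zeta\Pi_j}{1+z_j^2}-\Psi'(|z_j|)\big(2+\sign(z_j)\,\partial_\xi\Pi_{j+1}\big),
\end{equation}
where the last term is absent for $j=m$. So $\partial_jF$ is bounded and is Lipschitz in $z_j$, both with an absolute constant $c_0$. The last bracket in~\eqref{eq:partial} is positive, since $\pi/2+1/4<2$. Taking the first $j$ with $|z_j|<1$, we find
\begin{equation}\label{eq:large}
|z_m|<1\quad\Longrightarrow\quad|z_j|<1\ \text{ and }\ \partial_jF(z)\le-3/8\ \text{ for some }j.
\end{equation}

\begin{proposition}\label{prop:detblocks}
Let $d\ge2$, $m\ge1$ and $\eps=1/4$. Every deterministic method has cost above $m\lfloor d/2\rfloor$ on some problem with $S\le C$ and $\Gamma\le8m$.
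\end{proposition}

\begin{proof}
Use exact products in~\eqref{eq:chain}. The Hessian of $F$ is then tridiagonal with bounded entries, so $\nabla F$ has an absolute Lipschitz constant. Take blocks of dimension $m(d+1)$, and let $f(x)=F(u_1^Tx,\dots,u_m^Tx)$ with vectors $u_j$ chosen as follows.

Divide the calls into rounds of $\lfloor d/2\rfloor$. After round $j$, select $\lceil d/2\rceil$ blocks that were not queried in that round. Let $u_j$ be a unit vector supported on them, with equal norm in each. Choose it orthogonal, block by block, to $u_1,\dots,u_{j-1}$ and to all points queried so far.

A query in round $j$ has $z_i=0$ for all $i\ge j$. By~\eqref{eq:partial}, $\partial_iF=0$ for $i>j$. Also, $u_j$ vanishes on the queried block. The answer is therefore determined by $u_1,\dots,u_{j-1}$, and the construction is consistent. The $u_j$ are orthonormal, so~\eqref{eq:large} gives $\|g\|\ge3/8$ during all $m$ rounds. Their restrictions to one block are orthogonal, with squared norms at most $2/d$. Hence $L_\ell\le C/d$.
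\end{proof}

Against randomized methods we place the $m$ variables of the chain in $m$ random blocks. Locating each of them should take about $d$ calls. With exact products there is a shortcut: $\partial_jF$ depends on $z_{j+1}$, so a method can perturb many blocks at once and find the next one by bisection. The next lemma removes this dependence. It uses the fact that AS.3 puts no bound on mixed derivatives. The proof is in the Appendix.

\begin{lemma}\label{lem:hide}
For every $\eta>0$ there are $r\in(0,1/2)$ and a random approximate product $\Pi$ with the following property. For each fixed $\xi$, with probability at least $1-\eta$, we have $\partial_\xi\Pi(\xi,\zeta)=0$ for all $|\zeta|\le r$.
\end{lemma}

\begin{proposition}\label{prop:randblocks}
Let $1\le m\le d/2$ and $\eps=1/4$. Every randomized method has expected cost at least $md/64$ on some problem with $S\le Cm$ and $\Gamma\le8m$.
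\end{proposition}

\begin{proof}
\textbf{The instance.} Let $\eta=1/(8md)$, and take $r$ from Lemma~\ref{lem:hide}. Put $c_1=c_0+1$ and $R=200c_1d$. Let all blocks have dimension $n\ge mR^2/(\eta r^2)$, and write $x^\ell\in\R^n$ for block $\ell$ of $x$. Draw independently a uniform list of distinct blocks $\ell_1,\dots,\ell_m$, uniform unit vectors $u_1,\dots,u_m\in\R^n$, and copies $\Pi_1,\dots,\Pi_m$ of $\Pi$. Define
\[
f(x)=F(z)+\frac{c_1}{2R}\|x\|^2,\qquad z_j=u_j^T\rho(x^{\ell_j}),\qquad\rho(y)=\frac y{q(y)},\qquad q(y)=\sqrt{1+\|y\|^2/R^2}.
\]
We have $\|\rho\|\le R$. The Jacobian $\rho'=(I-\rho\rho^T/R^2)/q$ has norm at most $1$ and an absolute Lipschitz constant. Each block affects at most one $z_j$. Hence $\sum_\ell L_\ell\le Cm$, as the quadratic term contributes only $dc_1/R\le1$. Also $f(0)-\inf f\le8m$.

Suppose that $|z_m|<1$. Take $j$ from~\eqref{eq:large} and let $y=x^{\ell_j}$. The gradient in block $\ell_j$ is $\partial_jF\,\rho'(y)u_j+c_1y/R$. If $\|y\|\ge R$, its norm is at least $1$. Otherwise $q\le\sqrt2$, and its inner product with $u_j$ is
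\[
\partial_jF\,\frac{1-z_j^2/R^2}q+\frac{c_1qz_j}R\le-\frac{3(1-R^{-2})}{8\sqrt2}+\frac{\sqrt2}{200}<-\frac14 .
\]
So $|z_m|<1$ implies $\|g(x)\|>\eps$.

\textbf{An auxiliary oracle.} Let $f_j$ be obtained from $f$ by replacing $z_i$ with $0$ for all $i>j$. It depends only on the triples $(\ell_i,u_i,\Pi_i)$ with $i\le j$. The auxiliary oracle keeps a counter $j$, initially $0$. At a call $(x,\ell)$, it first raises $j$ by one if $j<m$ and $\ell=\ell_{j+1}$. It then returns the block gradient of $f_j$.

Run the method with this oracle. When the counter reaches $j<m$, the block $\ell_{j+1}$ is uniform among $d-j\ge d/2$ blocks. The calls do not depend on it until it is hit. So this stage lasts at most $d/16$ calls with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $m/2$ stages are that short. In that event the counter stays below $m$ during the first $T=\lfloor md/32\rfloor$ calls.

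\textbf{The two oracles agree.} Consider a call $(x,\ell)$ of the auxiliary run, issued when the counter equals $j<m$. Say that it is \emph{good} if
\begin{itemize}
\item $|z_i|\le r$ for all $i>j$, and
\item $\partial_\xi\Pi_{j+1}(\Psi(|z_j|),\zeta)=0$ for all $|\zeta|\le r$.
\end{itemize}
Condition on the past, the query, the list of blocks and the first $j$ triples. The pairs $(u_i,\Pi_i)$ with $i>j$ keep their initial law, so $\E[z_i^2]\le R^2/n$. The call thus fails to be good with probability at most $mR^2/(nr^2)+\eta\le2\eta$.

At a good call, the auxiliary answer equals $g^{(\ell)}(x)$. This is clear unless $\ell=\ell_i$ with $i\ge j$. The remaining cases follow from~\eqref{eq:partial}.
\begin{itemize}
\item If $i=j$, the term $\partial_\xi\Pi_{j+1}$ vanishes for both $f$ and $f_j$.
\item If $i=j+1$, the oracle uses $f_{j+1}$. The only term that could differ has the factor $\Psi'(|z_{j+1}|)=0$.
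\item If $i>j+1$, then $\Psi(|z_{i-1}|)=\Psi'(|z_i|)=0$. As $\Pi_i(0,\cdot)=0$, we get $\partial_iF=0$.
\end{itemize}
With probability at least $3/4-2\eta T\ge1/2$, the counter stays below $m$ and the first $T$ calls are good. The true run then makes the same calls, and all of them have $|z_m|<1$. The expected cost is at least $(T+1)/2\ge md/64$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Replacing $f(x)$ by $\lambda f(x/\mu)$ changes $(S,\Gamma,\eps)$ to $(\lambda S/\mu^2,\lambda\Gamma,\lambda\eps/\mu)$. We may also multiply the bounds $S$ and $\Gamma$ by a common factor above one. So any instance with $S\Gamma/\eps^2\le K$ can be placed in $\mathcal F(d,K,J)$, with $h_*=1$ and the prescribed accuracy.

\textbf{Randomized methods.} The upper bound is Theorem~\ref{thm:restart}. For the term $K$ we use \cite[Theorem~2, with $p=1$]{CDHS20}. It states that, for all $L,\Gamma,\eps>0$ and every randomized method with access to values and derivatives, some function with $L$-Lipschitz gradient and gap at most $\Gamma$, in high enough dimension, has median cost at least $cL\Gamma/\eps^2$. We place this function in one block. The term $J\sqrt K$ is Proposition~\ref{prop:randscale}.

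For the term $d\sqrt K$, let $m=\lfloor c\sqrt K\rfloor$ with $c$ small; then $m\ge1$ if $K_0$ is large. If $m\le d/2$, apply Proposition~\ref{prop:randblocks}, whose instances have $S\Gamma/\eps^2=\calO(m^2)$. Otherwise $d\sqrt K=\calO(K)$, and there is nothing more to prove.

\textbf{Deterministic methods.} Proposition~\ref{prop:detscale} with $\sqrt{\Gamma/L}=e^{-J}$ and $m=\lceil J\rceil$ gives $\Omega(JK)$. Its instances belong to the class, because $4^{m-1}\le e^{2J}$. For $d\ge2$, Proposition~\ref{prop:detblocks} with $m=\lfloor cK\rfloor$ gives $\Omega(dK)$.

Finally let $d=1$. For $B=1,2,4,\dots$ and each integer $|i|\le J+1$, take $B$ normalized gradient steps of length $s=e^i/\sqrt B$ from $x_0$. Let $i=\lfloor\log h_*\rfloor$ and $B>4e^2K$. Then $s\le\eps/S$, so a step from a point with $\|g\|>\eps$ lowers $f$ by at least $\eps s/2$. Since $B\eps s/2>\Gamma$, this run meets a point with $\|g\|\le\eps$. The total cost is $\calO(JK)$. \qed

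\medskip
We add two comments.
\begin{enumerate}
\item For $d=1$, backtracking on function values costs $\calO(K+J)$: start from the estimate $\eps e^{-J}\le S$ and double it after each rejected step. So either function values or randomness removes the factor $J$ from the leading term, and one of the two is required.
\item The term $J^2$ in Theorem~\ref{thm:restart} has the right order. Suppose that $T_{\rm rand}(1,K,J)\le CK+\theta(J)$ for all $K$. Proposition~\ref{prop:randscale} with $\sqrt K=J/(128C)$ gives $\theta(J)\ge J^2/(2^{14}C)$ for large $J$.
\end{enumerate}

\section{Conclusion}

We have found the complexity of block coordinate minimization without function values or Lipschitz constants. For randomized methods, the missing information costs an additive term of order $(d+J)\sqrt K$, which is negligible at high accuracy. Deterministic methods pay a factor of at least $d+J$ on the leading term. The exact deterministic complexity for general $d$ remains open. We have not treated box constraints or unbounded noise, and we have not tested the methods numerically.

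{\footnotesize
\begin{thebibliography}{99}
\bibitem{AK24} A.~Attia and T.~Koren. How free is parameter-free stochastic optimization? \emph{ICML}, 2024.
\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{CH24} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. \emph{COLT}, 2024.
\bibitem{CBS23} S.~Chewi, S.~Bubeck, and A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. \emph{ALT}, 2023.
\bibitem{GJT24} S.~Gratton, S.~Jerad, and Ph.~L. Toint. Complexity of a class of first-order objective-function-free optimization algorithms. \emph{Optim. Methods Softw.}, 2024.
\bibitem{Kah69} J.-P. Kahane. Trois notes sur les ensembles parfaits lin\'eaires. \emph{Enseign. Math.}, 15:185--192, 1969.
\bibitem{KJ24} A.~Khaled and C.~Jin. Tuning-free stochastic optimization. \emph{ICML}, 2024.
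\bibitem{LLX24} G.~Lan, T.~Li, and Y.~Xu. Projected gradient methods for nonconvex and stochastic optimization: new complexities and auto-conditioned stepsizes. arXiv:2412.14291, 2024.
\bibitem{MM20} Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. \emph{ICML}, 2020.
\bibitem{Nes12} Yu.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22:341--362, 2012.
\bibitem{PN15} A.~Patrascu and I.~Necoara. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. \emph{J. Global Optim.}, 61:19--46, 2015.
\bibitem{Ser26} G.~Seraghiti. bAdag: an adaptive block coordinate gradient method for smooth nonconvex functions. arXiv:2606.11791, 2026.
\bibitem{WWB20} R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. \emph{J. Mach. Learn. Res.}, 21, 2020.
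\bibitem{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{YY26} S.~Yang and Y.~Yang. Optimal parameter-free gradient minimization in $\ell_p$ geometry. arXiv:2608.26688, 2026.
\bibitem{ZLJSJ20} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
\bibitem{ZC24} Q.~Zhang and A.~Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. \emph{ICML}, 2024.
\end{thebibliography}}

\appendix
\section{Appendix}
\subsection{Supplementary material to Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
\textbf{A staircase.} This part is Kahane's construction~\cite{Kah69}. We define $1$-periodic functions $\mu_i$ with nonnegative integer values, constant on the $4$-adic intervals of length $4^{-i}$. Let $\mu_0=1$. On each such interval where $\mu_i>0$, obtain $\mu_{i+1}$ by adding $-1,1,1,-1$ on its four quarters. Elsewhere let $\mu_{i+1}=0$.

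The values of $\mu_i$ on adjacent intervals differ by at most $2$. This is clear for quarters of one interval. Across the boundary of two intervals, either both values drop by one, or one value is $0$ and the other does not increase. The claim follows by induction.

At a uniform point of $[0,1]$, the sequence $\mu_i$ is a simple random walk started at $1$ and absorbed at $0$. We can therefore fix $\nu$ such that $\mu_\nu=0$ on a fraction at least $1-\eta/2$ of the period.

Let $\psi_i(t)=\int_0^t\mu_i$. Then $|\psi_{i+1}-\psi_i|\le4^{-i-1}$, so $|\psi_\nu-\psi_i|\le4^{-i}/3$ for $i\le\nu$. We claim that
\begin{equation}\label{eq:zyg}
|\psi_\nu(t+s)-2\psi_\nu(t)+\psi_\nu(t-s)|\le8s\qquad(s>0).
\end{equation}
For $s>1$ this follows by comparison with $\psi_0(t)=t$. Otherwise take the largest $i\le\nu$ with $s\le4^{-i}$. Points at distance $s$ lie in equal or adjacent intervals of length $4^{-i}$, so the second difference of $\psi_i$ is at most $2s$ in absolute value. If $i<\nu$, passing to $\psi_\nu$ adds at most $4\cdot4^{-i}/3\le16s/3$. This proves~\eqref{eq:zyg}.

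Put $\psi(t)=\psi_\nu(20t+\omega)/20$, with $\omega$ uniform on $[0,1]$. This function also satisfies~\eqref{eq:zyg}, and $|\psi(t)-t-\omega/20|\le1/60$. If $r$ is small, then for each fixed $\xi$ it is constant on $[\xi-r,\xi+r]$ with probability at least $1-\eta$.

\textbf{The product.} Let $Y''=\psi$, and define
\[
P(\xi,\zeta)=\frac{Y(\xi+\zeta)-2Y(\xi)+Y(\xi-\zeta)}{\zeta},\qquad P(\xi,0)=0,\qquad\Pi(\xi,\zeta)=P(\xi,\zeta)-P(0,\zeta).
\]
For fixed $\xi$, put $Q(s)=\psi(\xi+s)-2\psi(\xi)+\psi(\xi-s)$ and $H(\zeta)=\int_0^\zeta(\zeta-s)Q(s)\,ds$. Then $|Q(s)|\le\min\{8|s|,1/15\}$ and $P=\zeta\psi(\xi)+H/\zeta$. For $\zeta\ne0$,
\begin{align*}
\partial_\xi P&=\frac1\zeta\int_0^\zeta\big(\psi(\xi+s)-\psi(\xi-s)\big)\,ds,&\partial_\xi^2P&=\frac{Q(\zeta)}\zeta,\\
\partial_\zeta P&=\psi(\xi)+\frac{H'}\zeta-\frac H{\zeta^2},&\partial_\zeta^2P&=\frac{Q(\zeta)}\zeta-\frac{2H'}{\zeta^2}+\frac{2H}{\zeta^3}.
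\end{align*}
As $\zeta\to0$, the first derivatives tend uniformly to $0$ and $\psi(\xi)$, so $P$ is $C^1$. The bound $|Q(s)|\le8|s|$ gives $|\partial_\xi^2P|\le8$ and $|\partial_\zeta^2P|\le19$. These are the Lipschitz bounds required of $\Pi$.

Next, $|\partial_\xi\Pi-\zeta|\le1/30$. The bound $|Q|\le1/15$ gives $|\partial_\zeta P-\psi(\xi)|\le1/10$, so $|\partial_\zeta\Pi-\xi|\le2/10+1/30<1/4$. Clearly $\Pi$ vanishes on both axes, so it is an approximate product. Finally, if $\psi$ is constant on $[\xi-r,\xi+r]$, the formula for $\partial_\xi P$ shows that $\partial_\xi\Pi(\xi,\zeta)=0$ for all $|\zeta|\le r$.
\end{proof}

\end{document}
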